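# BASIN JUMPS LIMIT TASK-VECTOR TRANSFER: AN EXACT QUADRATIC BARRIER AND RESIDUAL TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moving a task vector to a base model at distance $\epsilon$ leaves an optimality gap of order $\epsilon^2$. Curvature compensation (CurvTV) reduces this to $O(\epsilon^4)$, provided the objective is locally strictly convex between the two fine-tuned models. We ask whether the quartic rate holds for a typical base model when the loss is nonconvex. In general it does not, because the optimum occasionally jumps between basins. For smooth losses, we split the mean gap exactly into a curvature term and a jump term, both of order $\epsilon^2$. In wide two-layer networks, jumps become certain. For every regularization strength, a noisy displacement of size $\epsilon$ changes the task vector by $\Theta(\sqrt\epsilon)$, and the lower bound already holds at width $m$ once $\epsilon\gtrsim(\log m)/m$. We determine the leading constant of the best gap available to any rule that moves the weights by $O(\epsilon)$, and show that exact-Hessian CurvTV attains it as its damping vanishes. No Taylor correction of higher order improves on it. Finally, we show that transferring the *residual* in place of the task vector restores the $O(\epsilon^4)$ rate in the wide limit for almost every label vector.

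## 1 INTRODUCTION

A task vector is the difference between a fine-tuned model and the anchor model it started from (Ilharco et al., 2022). Adding it to a new base model is a cheap substitute for fine-tuning again (Cao et al., 2025; Rinaldi et al., 2025). Anonymous (2027) analyze this rule for proximal fine-tuning and trace its error to curvature along the displacement between the base models. Their correction, CurvTV, uses the Hessian at the fine-tuned anchor. It improves the bound on the optimality gap from quadratic to quartic in the displacement.

That guarantee assumes a positive definite regularized Hessian along the segment joining the two fine-tuned models. In effect, both models must lie in one basin. For nearby base models this seems harmless, which suggests the question:

*Does the quartic rate hold for a typical anchor?*

A rough count gives reason for doubt. An anchor lies within $\epsilon$ of a boundary between basins with probability of order $\epsilon$. If the target lies across that boundary, staying in the old basin costs order $\epsilon$. The product is $\epsilon^2$, as large as the error that compensation was meant to remove.

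Section 3 turns this count into an identity. Section 4 shows that in a wide network the count applies to each neuron, so the average cost is paid by almost every model. This leads to a second question:

*Can a transfer rule follow the jumps?*

Section 5 gives such a rule. Our contributions are as follows.

- **An exact decomposition.** The mean gap of a linear transfer rule is a curvature term plus a jump term that is the same for all such rules. The share of the gap that CurvTV removes can be arbitrarily small (Theorem 3.1, Example 3.2).
- **A square-root law.** Under a noisy displacement of a wide two-layer network, every near-optimal transfer must relocate a fraction $\Omega(\epsilon)$ of the neurons. The task vector changes by $\Theta(\sqrt\epsilon)$ (Theorem 4.1, Corollary 4.2).
- **A sharp barrier.** We compute the optimal $\epsilon^2$ coefficient over all rules with steps of size $O(\epsilon)$. It is positive for every noisy displacement, and for all deterministic drifts outside a subspace of infinite codimension (Theorem 4.3).
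- **A quartic rule.** Residual transfer has limiting gap $O(\epsilon^4)$ with no convexity assumption on the weights (Theorem 5.1).

## 2 PRELIMINARIES

Fix a task loss $\ell$ and $\alpha>0$. For an anchor $\theta_1$ and a target $\theta_2=\theta_1+\epsilon\xi$, let $\theta_i^\star$ be a measurably chosen global minimizer of

$$\mathcal L_i(\theta):=\ell(\theta)+\tfrac\alpha2\|\theta-\theta_i\|^2 .$$

Write $\Delta_i:=\theta_i^\star-\theta_i$ and $\mathrm{Gap}(\hat\theta):=\mathcal L_2(\hat\theta)-\mathcal L_2(\theta_2^\star)$. With $H:=\nabla^2\ell(\theta_1^\star)$, vanilla transfer and CurvTV are

$$\theta_{\rm tv}=\theta_1^\star+\epsilon\xi,\qquad \theta_{\rm CurvTV}=\theta_1^\star+\epsilon\alpha(H+\alpha I)^{-1}\xi .$$

**Damped CurvTV** replaces $H$ by $H+\lambda I$ with $\lambda>0$.

The following standard facts will be applied both to whole models and to single neurons. For a $C^2$ potential $V$ with $V(u)\ge-C(1+|u|)$, put

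$$M(x):=\min_u\big\{V(u)+\tfrac\alpha2|u-x|^2\big\},\qquad \Phi(x):=\tfrac\alpha2|x|^2-M(x).$$

Let $T(x)$ be a minimizer, and let $\mathcal E(u;x):=V(u)+\frac\alpha2|u-x|^2-M(x)\ge0$ be the excess of $u$.

**Lemma 2.1.** *The function $\Phi$ is convex and $\alpha T(x)\in\partial\Phi(x)$. For almost every $x$, the minimizer is unique and $A(x):=\alpha I+\nabla^2V(T(x))\succ0$. The distributional Hessian of $\Phi$ is*

$$D^2\Phi=\alpha^2A(x)^{-1}dx+\Sigma, \tag{1}$$

*where $\Sigma$ is a positive semidefinite matrix-valued measure, singular with respect to $dx$.*

We call $\Sigma$ the **jump measure**. It records the discontinuities of $T$, together with any singular continuous variation.

## 3 THE AVERAGE COST OF TRANSFER

**Theorem 3.1 (Curvature and jumps).** *Let $\ell\ge0$ be $C^2$ with $\nabla^2\ell\preceq\beta I$, let $\theta_1$ have a compactly supported $C^2$ density $p$, and fix $\xi$. Take $V=\ell$ in Lemma 2.1, so that $A=H+\alpha I$, and put $S:=\int p\,d\Sigma$. Consider a rule $\hat\theta=\theta_1^\star+\epsilon v(\theta_1)$. If $\mathbb E\|v\|^2=\infty$, its mean gap is infinite. Otherwise*

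$$\mathbb E\,\mathrm{Gap}(\hat\theta)=\frac{\epsilon^2}{2}\Big(\underbrace{\mathbb E\,\big\|A^{1/2}(v-\alpha A^{-1}\xi)\big\|^2}_{\text{curvature}}+\underbrace{\xi^\top S\xi}_{\text{jumps}}\Big)+o(\epsilon^2). \tag{2}$$

*Moreover,*

$$S=\alpha\,\mathbb E\big[(H+\alpha I)^{-1}H\big]-\int M\,\nabla^2p . \tag{3}$$

The proof is in Appendix B. CurvTV cancels the first term of Eq. (2) and leaves the second unchanged.

Eq. (3) ties the two terms together. Suppose $\ell$ is bounded and $p$ is dilated by a large factor $R$. The last integral is then $O(R^{-2})$. Up to this error, the coefficient of $\epsilon^2/2$ is $\xi^\top\mathbb E[H]\xi$ for vanilla transfer. For CurvTV it is $\alpha\,\xi^\top\mathbb E[(H+\alpha I)^{-1}H]\xi$, when finite. The reason is that positive curvature makes the optimum lag behind a moving anchor, and for a bounded loss the lag must be recovered by jumps.

**Example 3.2.** Let $\ell(\theta)=\frac h2\,\mathrm{dist}(\theta,\mathbb Z)^2$ with its corners slightly rounded. The corners are suboptimal by a fixed margin for every anchor, so rounding changes no minimizer, and $H=h$ always. CurvTV is exact whenever the two optima share a basin. Yet as $\epsilon\to0$ and then $R\to\infty$, its mean gap is $\alpha/(\alpha+h)$ times that of vanilla transfer. This ratio is arbitrarily close to one when $h\ll\alpha$.

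## 4 JUMPS IN WIDE NETWORKS

In fixed dimension, the jump term comes from rare anchors. We now show that it is typical in a wide network.

### 4.1 Setting

A model $\theta=(u_1,\dots,u_m)$ has neurons $u=(a,w)\in\mathbb R\times\mathbb R^{q-1}$. Fix nonzero, pairwise nonparallel inputs $z_1,\dots,z_n$. Distinct inputs with an appended bias coordinate qualify. For labels $y\in\mathbb R^n$, put

$$\phi(u):=\big(a\,\sigma(\langle w,z_i\rangle)\big)_{i\le n},\qquad f(\theta):=\frac1m\sum_j\phi(u_j),\qquad \ell(\theta):=\tfrac12|f(\theta)-y|^2,$$

where $\sigma$ is tanh or the logistic function. We use the norm $\|\theta\|^2:=\frac1m\sum_j|u_j|^2$ and take Hessians in the corresponding inner product. This is the usual Euclidean setting with coefficient $\alpha/m$.

The neurons $x_j$ of $\theta_1$ are i.i.d. with density $p$, a finite mixture of nondegenerate Gaussians. The neurons of $\theta_2$ are

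$$x_j'=x_j+\epsilon\xi_j,\qquad \xi_j=b(x_j)+\kappa g_j .$$

The **drift** $b$ is smooth and bounded with all its derivatives. The **noise** vectors $g_j$ are independent standard Gaussians, and $\kappa\ge0$. We write $u_j^\star$ for the neurons of $\theta_1^\star$.

Constants never depend on $m$ or $\epsilon$. Limits in $m$ hold almost surely, and $\epsilon$ and $\lambda$ tend to zero along arbitrary fixed sequences.

### 4.2 A Square-root Law

**Theorem 4.1 (Neurons must jump).** *Let $\alpha>0$, $\kappa>0$ and $y\ne\mathbb E\phi(x_1)$. There are $c,C>0$ such that, for $C(\log m)/m\le\epsilon\le c$, the following holds with probability at least $1-C/m$. Every model $\hat\theta$ with $\mathrm{Gap}(\hat\theta)\le c\epsilon^2$ has at least $c\epsilon m$ neurons with $|\hat u_j-u_j^\star|\ge c$.*

The hypothesis on $y$ only says that the limiting anchor does not already solve the task.

Vanilla transfer moves $\theta_1^\star$ by $\epsilon\|\xi\|$. CurvTV with a positive semidefinite surrogate, such as K-FAC, moves it by at most that much. These rules displace only $O(\epsilon^2m)$ neurons by a constant, so their gap exceeds $c\epsilon^2$ for all small $\epsilon$ in the stated range.

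**Corollary 4.2.** *Under the same hypotheses, $\lim_{m\to\infty}\|\Delta_2-\Delta_1\|=\Theta(\sqrt\epsilon)$.*

Thus the task vector changes by much more than the base model does.

### 4.3 The Exact Barrier

As $m\to\infty$, the residual $f(\theta_1^\star)-y$ converges to a vector $r_0$, and each neuron solves the problem of Lemma 2.1 with $V=\langle r_0,\phi\rangle$ (Lemma C.1). Let $\Sigma$ be the jump measure of this potential, and let $S:=\int p\,d\Sigma$.

**Theorem 4.3 (Quadratic barrier).** *For every $\alpha>0$ and almost every $y$, we have $\operatorname{tr}S>0$, and there is a positive semidefinite quadratic form $\Gamma_0$ of infinite rank on drifts such that*

$$\Gamma:=\Gamma_0(b)+\kappa^2\operatorname{tr}S$$

*has the following properties.*

*(a) Every rule with $\limsup_m\|\hat\theta-\theta_1^\star\|=O(\epsilon)$ satisfies*

$$\liminf_{\epsilon\to0}\ \epsilon^{-2}\liminf_{m\to\infty}\mathrm{Gap}(\hat\theta)\ge\Gamma/2 .$$

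*(b) Every rule $\hat\theta=\theta_1^\star+\sum_{i=1}^d\epsilon^iv_{i,m}$, with fixed $d$ and arbitrary coefficients that do not depend on $\epsilon$, satisfies the same bound with $\limsup_m$ in place of $\liminf_m$.*

*(c) Damped CurvTV with the exact Hessian satisfies*

$$\lim_{\lambda\to0}\ \lim_{\epsilon\to0}\ \epsilon^{-2}\lim_{m\to\infty}\mathrm{Gap}(\hat\theta)=\Gamma/2 .$$

The proof is in Appendix C.4, and Eq. (9) gives $\Gamma$ explicitly. The rules in (a) may use any information, including $\theta_2^\star$ itself. Part (b) covers undamped CurvTV and Taylor corrections of every order. By (c), curvature compensation is optimal to leading order among rules that take short steps. Its rate is nevertheless quadratic unless $\kappa=0$ and $b$ lies in the null space of $\Gamma_0$.

**Remark 4.4.** This does not contradict Theorem 4.4 of Anonymous (2027). It shows that, when $\Gamma>0$, the hypotheses of that theorem fail at large width or its constants diverge. Their identity involving the path-averaged Hessian remains true, because the path sees the barrier between basins. The Hessian at $\theta_1^\star$ does not.

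## 5 RESIDUAL TRANSFER

### 5.1 The Rule

Neurons interact only through the residual. We therefore update the residual to first order and let each target neuron choose its own basin. For $r\in\mathbb R^n$, let $T_r(x)$ minimize $\langle r,\phi(u)\rangle+\frac\alpha2|u-x|^2$, and put

$$\hat F_{\rm src}(r):=\frac1m\sum_j\phi(T_r(x_j)),\qquad \hat F_{\rm tgt}(r):=\frac1m\sum_j\phi(T_r(x'_j)).$$

Starting from $r^\star:=f(\theta_1^\star)-y$, **residual transfer** takes three steps.

1. Form the $n\times n$ matrix $\hat K$ with columns $\epsilon^{-1}\big(\hat F_{\rm src}(r^\star)-\hat F_{\rm src}(r^\star+\epsilon e_i)\big)$.
2. Set $\hat r:=r^\star+(I+\hat K)^{-1}\big(\hat F_{\rm tgt}(r^\star)-y-r^\star\big)$.
3. Return $\theta_{\rm res}:=\big(T_{\hat r}(x_j')\big)_{j\le m}$.

Step 1 uses finite differences because they register the neurons that jump, which pointwise derivatives miss.

### 5.2 Theoretical Guarantee

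**Theorem 5.1 (Quartic rate).** *For every $\alpha>0$, almost every $y$, and every $b$ and $\kappa$, residual transfer is well defined for small $\epsilon$ and large $m$, and*

$$\limsup_{m\to\infty}\ \mathrm{Gap}(\theta_{\rm res})=O(\epsilon^4).$$

*At any width where it is defined, $\mathrm{Gap}(\theta_{\rm res})\le\frac12|f(\theta_{\rm res})-y-\hat r|^2$.*

The proof is in Appendix D. The second bound is a computable certificate of global near-optimality. The rule makes $n+3$ sweeps over the neurons and needs no correspondence between source and target neurons.

## 6 CONCLUSION

Task-vector transfer has two sources of error of the same order: curvature within a basin and jumps between basins. Curvature compensation removes the first. In wide two-layer networks, the second imposes a sharp quadratic barrier on all short-step rules. Transferring the residual crosses this barrier and recovers the quartic rate.

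## A ADDITIONAL DISCUSSIONS

### A.1 Related Works

**Task-vector transfer.** Rinaldi et al. (2025; 2026) align weights or representations before transfer. The closest work is Anonymous (2027), from which we take the proximal formulation, CurvTV and the optimality gap. We know of no earlier sharp lower bound for compensated transfer that accounts for changes of basin, and no earlier quartic guarantee that allows them.

**Shocks.** The envelope $M$ is the Hopf–Lax potential of the inviscid Burgers equation, and our jumps are its shocks (Bouchaud et al., 1995; Bec & Khanin, 2007). It is well known there that shocks make mean squared increments linear in the separation. Eq. (3) is a form of the shock sum rule used by Le Doussal et al. (2011). The exponent $1/2$ also occurs in the stability of optimal transport maps (Gigli, 2011). Our contribution is to price jumps in the transfer gap, prove that networks have them for every $\alpha$, and overcome them.

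**Wide networks.** We use the mean-field scaling of Mei et al. (2018). The link between a penalty toward the initial weights and optimal transport appears in Neumayer et al. (2023) and in arXiv:2612.09583. Dual decomposition and the vanishing duality gap of large separable problems are classical (Aubin & Ekeland, 1976). Lemma C.1 is a version of these ideas.

### A.2 Limitations

Our results concern global proximal minimizers, which gradient descent need not find. The network results cover two layers, bounded activations, squared loss and a fixed sample. We report no experiments.

The constant $\Gamma$ may be small when jumps occur only in the tails of $p$, although they can also occur at its center. For example, take tanh, a standard Gaussian $p$, one unit input, and a label for which $|r_0|>\alpha$. The neuron objective at $x=0$ is then even and has a saddle at the origin, so it has at least two minimizers.

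Each evaluation of $T_r$ is a global minimization in the dimension of one neuron, which can be expensive. Theorem 5.1 is a statement about accuracy and gives no running-time bound.

## B FURTHER DETAILS ON SECTIONS 2 AND 3

### B.1 Proof of Lemma 2.1

We have $\Phi(x)=\max_u\{\alpha\langle u,x\rangle-V(u)-\frac\alpha2|u|^2\}$. This gives convexity, the subgradient claim, and uniqueness wherever $\Phi$ is differentiable.

By Alexandrov's theorem, at almost every $x$ every selection of $\partial\Phi$ is differentiable, and its derivative is the density of the positive semidefinite measure $D^2\Phi$ (Evans & Gariepy, 1992, Ch. 6; Villani, 2009, Thm. 14.25). Differentiating $\nabla V(T)+\alpha(T-x)=0$ at such a point gives $A\nabla T=\alpha I$. So $A$ is invertible, and $A\succeq0$ by minimality. The density is therefore $\alpha\nabla T=\alpha^2A^{-1}$. □

### B.2 Proof of Theorem 3.1

If $\mathbb E\|v\|^2=\infty$, the penalty has infinite mean, while $\ell\ge0$ and $M(\theta_2)$ is bounded. So assume $\mathbb E\|v\|^2<\infty$. Since $\mathcal L_2-\mathcal L_1$ is affine,

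$$\mathrm{Gap}(\hat\theta)=\big[\Phi(\theta_1+\epsilon\xi)-\Phi(\theta_1)-\epsilon\alpha\langle\theta_1^\star,\xi\rangle\big]+\mathcal E(\theta_1^\star+\epsilon v;\theta_1)-\alpha\epsilon^2\langle v,\xi\rangle .$$

As $\alpha\theta_1^\star=\nabla\Phi(\theta_1)$ almost surely, the bracket has mean

$$\int\Phi\,\big[p(\cdot-\epsilon\xi)-p+\epsilon\partial_\xi p\big]=\frac{\epsilon^2}2\int\Phi\,\partial_\xi^2p+o(\epsilon^2)=\frac{\epsilon^2}{2}\,\xi^\top\big(\alpha^2\mathbb EA^{-1}+S\big)\xi+o(\epsilon^2).$$

Next, $\epsilon^{-2}\mathcal E(\theta_1^\star+\epsilon v;\theta_1)$ lies in $[0,\frac{\alpha+\beta}2\|v\|^2]$ and tends to $\frac12v^\top Av$. Dominated convergence and completing the square give Eq. (2).

Finally, Eq. (1) says that $D^2M=\alpha A^{-1}H\,dx-\Sigma$. Testing against $p$ gives Eq. (3). □

## C FURTHER DETAILS ON SECTION 4

### C.1 Duality and Stability

Write $M(r,x)$, $\Phi_r$, $T_r$ and $\mathcal E(u;r,x)$ for the objects of Section 2 with $V=\langle r,\phi\rangle$. Throughout, $r$ ranges over a bounded set. Since $\sigma$ and $\sigma'$ are bounded,

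$$|\phi(u)|\le C|a|,\qquad|\phi(u')-\phi(u)|\le C(1+|u|)|u'-u|,\qquad |T_r(x)|+|M(r,x)|\le C(1+|x|). \tag{4}$$

The stationarity condition $\alpha(u_j^\star-x_j)=-\nabla\phi(u_j^\star)^\top r^\star$ bounds first $a_j^\star$ and then $w_j^\star$. It gives $|u_j^\star|\le C(1+|x_j|)$ whenever $r^\star$ is bounded.

Expanding the square shows that, for every $\theta$ and $r$,

$$\mathcal L_2(\theta)=\hat D(r)+\tfrac12|f(\theta)-y-r|^2+\frac1m\sum_j\mathcal E(u_j;r,x_j'), \tag{5}$$

where $\hat D(r):=\frac1m\sum_jM(r,x_j')-\frac12|r|^2-\langle r,y\rangle$. Choosing $u_j=T_r(x_j')$ gives

$$\hat D(r)\le\min\mathcal L_2\le\hat D(r)+\tfrac12|\hat F_{\rm tgt}(r)-y-r|^2. \tag{6}$$

For small $\epsilon$ and fixed $g$, the map $x\mapsto x+\epsilon(b(x)+\kappa g)$ is a diffeomorphism. Changing variables, expanding in $\epsilon$ and averaging over $g$ shows that $x_j'$ has density

$$p_\epsilon=p+\epsilon p_1+\tfrac{\epsilon^2}2p_2+O(\epsilon^3),\qquad p_1=-\operatorname{div}(pb),\quad p_2=\sum_{i,k}\partial_i\partial_k\big(p\,(b_ib_k+\kappa^2\delta_{ik})\big).$$

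The expansion holds in $L^1$ with any polynomial weight. Define

$$D_\epsilon:=\mathbb E\hat D,\qquad F_\epsilon(r):=\int\phi(T_r)\,p_\epsilon,\qquad \dot F(r):=\int\phi(T_r)\,p_1 .$$

The function $M(\cdot,x)$ is concave, with gradient $\phi(T_r(x))$ when the minimizer is unique. Hence $D_\epsilon$ is 1-strongly concave with gradient $F_\epsilon(r)-r-y$. Its maximizer $r_\epsilon$ satisfies

$$r_\epsilon=F_\epsilon(r_\epsilon)-y,\qquad |r_\epsilon-r_0|\le|F_\epsilon(r_0)-F_0(r_0)|=O(\epsilon).$$

Since $T_0$ is the identity, $r_0=0$ only if $y=\mathbb E\phi(x_1)$.

**Lemma C.1.** *Fix a small $\epsilon\ge0$. As $m\to\infty$, we have $\min\mathcal L_2\to\max D_\epsilon$, $\ f(\theta_2^\star)-y\to r_\epsilon$, and $\|\theta_2^\star-(T_{r_\epsilon}(x_j'))_j\|\to0$.*

*Proof.* Eq. (6) at $r_\epsilon$ and the law of large numbers give the first claim. By Eq. (5), the second claim follows, and the mean excess of $\theta_2^\star$ tends to zero.

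Put $W_\mu(x):=\sup_u\{|u-T_{r_\epsilon}(x)|^2-\mu\mathcal E(u;r_\epsilon,x)\}$. For large $\mu$ this is at most $C(1+|x|^2)$, and it decreases to zero as $\mu\to\infty$ wherever the minimizer is unique. The squared distance in the third claim is at most $\frac1m\sum_jW_\mu(x_j')$ plus $\mu$ times the mean excess. Let $m\to\infty$ and then $\mu\to\infty$. □

**Lemma C.2.** *Let $\omega_t(x)$ be the supremum of $|u'-T_r(x)|$ over minimizers $u'$ at pairs $(r',x')$ with $|r'-r|+|x'-x|\le t$. On the unit cube centered at $x_0$,*

$$\int\omega_t\le Ct(1+|x_0|)^2 .$$

*Consequently $F_0$ and $\dot F$ are locally Lipschitz, and a property of almost every $r_0$ holds for almost every $y$.*

*Proof.* For $t>1$, use Eq. (4). For $t\le1$, put $u=T_r(x)$ and $L=C(1+|x_0|)$. Optimality of $u'$ gives

$$\mathcal E(u';r,x)\le\langle r-r',\phi(u')-\phi(u)\rangle+\alpha\langle u'-u,x'-x\rangle\le Lt|u'-u| .$$

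Use $u'$ as a competitor at $x+h$ and $u$ as a competitor at $x-h$. This yields

$$\Phi_r(x+h)+\Phi_r(x-h)-2\Phi_r(x)\ge\alpha\langle u'-u,h\rangle-Lt|u'-u| .$$

Let $\eta=2\sqrt qLt/\alpha$. For some $h=\pm\eta e_i$, the right side is at least $Lt|u'-u|$. Hence $Lt\,\omega_t$ is at most the sum of the $q$ coordinate second differences of $\Phi_r$ with step $\eta$.

By convexity, each second difference integrates over the cube to at most $\eta^2$ times the oscillation of $\partial_i\Phi_r$ on the $\eta$-enlarged cube. That oscillation is at most $C(1+|x_0|+\eta)$, which proves the bound.

Summing over cubes and using Eq. (4) gives the Lipschitz claims. Finally, $y=F_0(r_0)-r_0$, and a locally Lipschitz map of $\mathbb R^n$ preserves null sets. □

### C.2 Every Nonzero Residual Produces Jumps

**Lemma C.3.** *Let $r_0\ne0$. There are a unit vector $\nu$, numbers $t_-<t_+$ and $\gamma>0$, a closed ball $N$ around $r_0$, and a compact solid cylinder $Z$ with axis direction $\nu$, with the following property. For $r\in N$ and $x\in Z$, we have $\mathcal E(u;r,x)\ge\gamma$ in each of these cases:*

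1. *$\langle\nu,u\rangle\in[t_-,t_+]$;*
2. *$x$ is on the bottom face of $Z$ and $\langle\nu,u\rangle\ge t_-$;*
3. *$x$ is on the top face of $Z$ and $\langle\nu,u\rangle\le t_+$.*

*Moreover, $\nu^\top\Sigma\nu$ gives positive mass to the interior of every subcylinder of full height.*

*Proof.* Assume that $r_{0,1}\ne0$, and put $\nu=(0,z_1/|z_1|)$. Choose $w_\perp\perp z_1$ with $\langle w_\perp,z_i\rangle\ne0$ for all $i\ge2$. Translate both $u$ and $x$ by $(0,\Lambda w_\perp)$, which leaves $\langle\nu,u\rangle$ unchanged. As $\Lambda\to\infty$, the other inputs saturate. The potential converges locally uniformly to $a\,h(\langle\nu,u\rangle)$, where $h(t)=r_{0,1}\sigma(|z_1|t)+\text{const}$.

In this limit problem, take $x=(a_0,0)+\tau\nu$ and minimize over all coordinates except $t=\langle\nu,u\rangle$. Up to a constant, what remains is

$$\Psi(t)-\alpha\tau t,\qquad \Psi(t):=a_0h(t)-\frac{h(t)^2}{2\alpha}+\frac\alpha2t^2 .$$

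Since $h''\not\equiv0$, we can choose $a_0$ so that $\Psi$ is not convex. As $\Psi$ is superlinear, some supporting line touches it at least twice. Let $\alpha\tau_0$ be its slope. By analyticity there are finitely many contact points, and we choose $[t_-,t_+]$ strictly between two consecutive ones.

For $\tau$ near $\tau_0$, no minimizer lies in $[t_-,t_+]$. By monotonicity, all minimizers lie below this interval when $\tau<\tau_0$ and above it when $\tau>\tau_0$. Compactness gives a positive margin in cases 1–3 on a short segment of anchors.

In the translated coordinates, all the potentials satisfy $|V(u)|\le C|u|$, so only a fixed compact set of $u$ matters. The margin therefore survives for a large finite $\Lambda$. It then also survives small changes of $r$ and small transverse changes of $x$.

On each axial line in $Z$, the nondecreasing function $\langle\nu,T_{r_0}\rangle$ jumps over $[t_-,t_+]$ at an interior point. By Fubini's theorem, these points form a Lebesgue null set, and $\nu^\top D^2\Phi_{r_0}\nu=\alpha\,\partial_\nu\langle\nu,T_{r_0}\rangle$ gives this set positive mass in every subcylinder. □

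### C.3 Proofs of Theorem 4.1 and Corollary 4.2

**Step 1: Near-optimal models have residual in $N$.** For a model $\hat\theta$, write $\tilde r=f(\hat\theta)-y$. Eqs. (5) and (6) at $r_0$ give

$$|\tilde r-r_0|^2\le2\,\mathrm{Gap}(\hat\theta)+|\hat F_{\rm tgt}(r_0)-F_0(r_0)|^2 .$$

Take $c$ small. By Chebyshev's inequality, with probability $1-O(1/m)$, every model with gap at most $c\epsilon^2$ has $\tilde r\in N$. The same argument gives $r^\star\in N$.

**Step 2: Many neurons land on the wrong side.** Let $M_-$ and $M_+$ be the minima of the neuron objective over $\{\langle\nu,u\rangle\le t_-\}$ and $\{\langle\nu,u\rangle\ge t_+\}$. Put $\delta:=M_--M_+$. This function is $L$-Lipschitz on $N\times Z$ for some $L$, and it increases along $\nu$ with slope at least $\alpha(t_+-t_-)$. It is at most $-\gamma$ on the bottom face and at least $\gamma$ on the top face.

Fix $r\in N$, and let $Z'$ be the concentric cylinder of half the radius. The layer $\{x\in Z':|\delta(r,x)|\le\epsilon\}$ has probability $\Omega(\epsilon)$, uniformly in $r$, and stays a fixed distance from $\partial Z$.

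Set $s_j=1$ if $\langle\nu,u_j^\star\rangle\ge(t_-+t_+)/2$, and $s_j=-1$ otherwise. These signs depend only on $\theta_1$. Fix $\Lambda$ with $\alpha(t_+-t_-)\Lambda\ge L+3$. If $x_j$ lies in the layer and $|\xi_j+s_j\Lambda\nu|\le1$, then

$$x_j'\in Z\quad\text{and}\quad s_j\,\delta(r,x_j')\le-2\epsilon .$$

Given $\theta_1$, the conditions on the $\xi_j$ are independent, and their probabilities are bounded below because $\kappa>0$. Two Chernoff bounds give at least $c_1\epsilon m$ such indices, except with probability $2e^{-\Omega(\epsilon m)}$.

Now take a union bound over an $(\epsilon/L)$-net of $N$, which has $O(\epsilon^{-n})$ points. Since $\epsilon\ge C(\log m)/m$, with probability $1-O(1/m)$ every $r\in N$ has at least $c_1\epsilon m$ indices with $x'_j\in Z$ and $s_j\delta(r,x_j')\le-\epsilon$. For these indices $x_j\in Z$ as well.

**Step 3: Moving some of them improves the objective.** Apply Step 2 with $r=\tilde r$. Suppose that at least half of the resulting indices satisfy $|\hat u_j-u_j^\star|<(t_+-t_-)/2$. Each such $\hat u_j$ is bounded, and lies either in the slab or on side $s_j$. Hence $\mathcal E(\hat u_j;\tilde r,x_j')\ge\min(\gamma,\epsilon)=\epsilon$.

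Replace $k=\lceil c_2\epsilon m\rceil$ of these neurons by $T_{\tilde r}(x_j')$. By Eq. (5) at $\tilde r$, the objective changes by at most

$$C'(k/m)^2-\epsilon k/m\le-c_2\epsilon^2/2,$$

provided $c_2$ is small. This contradicts $\mathrm{Gap}(\hat\theta)\le c\epsilon^2$ when $c<c_2/2$. So at least $c_1\epsilon m/2$ neurons moved by at least $(t_+-t_-)/2$, which proves Theorem 4.1. □

**Proof of Corollary 4.2.** By Lemma C.1,

$$\|\theta_2^\star-\theta_1^\star\|^2\to\mathbb E|T_{r_\epsilon}(x')-T_{r_0}(x)|^2 .$$

Theorem 4.1 with $\hat\theta=\theta_2^\star$ bounds this limit below by $c^3\epsilon$. For the upper bound, put $t=\epsilon(C+\kappa|g|)$, which is independent of $x$. The integrand is at most $C(1+|x|+t)\,\omega_t(x)$, whose mean is $O(\epsilon)$ by Lemma C.2. The norm of $\Delta_2-\Delta_1=\theta_2^\star-\theta_1^\star-\epsilon\xi$ also converges, and the last term changes its limit by only $O(\epsilon)$. □

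### C.4 Proof of Theorem 4.3

By Lemma C.2 and Rademacher's theorem, for almost every $y$ we have $r_0\ne0$, and $K:=-\nabla F_0(r_0)\succeq0$ exists. Lemma C.3 gives $\operatorname{tr}S>0$. Below, $T$, $A$ and $M$ are evaluated at $(r_0,x)$, and $J:=\nabla\phi(T)$.

**Step 1: The optimal value.** Put $d_\epsilon:=D_0(r_0)+\epsilon\int Mp_1$. The expansion of $p_\epsilon$ gives, uniformly for bounded $s$,

$$D_\epsilon(r_0+\epsilon s)=d_\epsilon+\tfrac{\epsilon^2}2Q(s)+o(\epsilon^2),\qquad Q(s):=\int Mp_2+2\langle s,\dot F(r_0)\rangle-s^\top(I+K)s .$$

Since $r_\epsilon-r_0=O(\epsilon)$, Lemma C.1 yields

$$\lim_m\min\mathcal L_2=d_\epsilon+\tfrac{\epsilon^2}2\max Q+o(\epsilon^2). \tag{7}$$

**Step 2: The value of a short step.** Fix $s$, and take $r=r_0+\epsilon s$, $x'=x+\epsilon\xi$ and $u=T+\epsilon v$. Then

$$\langle r,\phi(u)\rangle+\tfrac\alpha2|u-x'|^2=M+\epsilon\big[\langle s,\phi(T)\rangle-\alpha\langle T-x,\xi\rangle\big]+\epsilon^2\big[\tfrac\alpha2|\xi|^2+R_\epsilon(v)\big],$$

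where

$$R_\epsilon(v):=\epsilon^{-2}\mathcal E(u;r_0,x)+\epsilon^{-1}\langle s,\phi(u)-\phi(T)\rangle-\alpha\langle v,\xi\rangle .$$

We have $\mathbb E\phi(T)=r_0+y$ and $-\alpha\mathbb E\langle T-x,\xi\rangle=\mathbb E\langle\nabla_xM,b\rangle=\int Mp_1$. So for any model with neurons $\hat u_j=T(x_j)+\epsilon v_j$, Eq. (5) and the law of large numbers give

$$\mathcal L_2(\hat\theta)=d_\epsilon+\epsilon^2\Big[\tfrac\alpha2\mathbb E|\xi|^2-\tfrac12|s|^2+\frac1m\sum_jR_\epsilon(v_j)\Big]+\tfrac12|f(\hat\theta)-y-r|^2+o_m(1). \tag{8}$$

The last term does not depend on the $v_j$.

Let $\zeta:=\alpha\xi-J^\top s$. As $\epsilon\to0$, we have $R_\epsilon(v)\to\frac12v^\top Av-\zeta^\top v$ locally uniformly in $v$. Also $R_\epsilon(v)\ge-C(1+|x|+|\xi|)|v|$, by Eq. (4) and $\mathcal E\ge0$. For $\lambda>0$, the infimum

$$\rho_{\epsilon,\lambda}:=\inf_v\big\{R_\epsilon(v)+\tfrac\lambda2|v|^2\big\}$$

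is therefore attained in a ball independent of $\epsilon$. It converges to $-\frac12\zeta^\top(A+\lambda I)^{-1}\zeta$, and is dominated by $C(1+|x|+|\xi|)^2/\lambda$. Define

$$Q_\lambda(s):=\alpha\mathbb E|\xi|^2-|s|^2-\mathbb E\big[\zeta^\top(A+\lambda I)^{-1}\zeta\big],\qquad \Gamma:=\max Q_0-\max Q . \tag{9}$$

The form $Q_0$ is finite, because $\alpha^2A^{-1}dx\preceq D^2\Phi$ and this measure has polynomial growth. As $\lambda\downarrow0$, the strongly concave quadratics $Q_\lambda$ decrease to $Q_0$, and their maxima converge.

**Step 3: Parts (a) and (b).** For a rule as in (a), Lemma C.1 gives $\limsup_m\|v\|\le B$ for some $B$ independent of $\epsilon$. In Eq. (8), take $s=\arg\max Q_0$, drop the squared term, and use $R_\epsilon(v)\ge\rho_{\epsilon,\lambda}-\frac\lambda2|v|^2$. This gives

$$\liminf_m\mathcal L_2(\hat\theta)\ge d_\epsilon+\tfrac{\epsilon^2}2\big(\max Q_0-\lambda B^2\big)-o(\epsilon^2).$$

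Subtracting Eq. (7) and letting $\lambda\to0$ proves (a).

In (b), if the coefficients have norms bounded in $m$, then (a) applies. Otherwise, divide them by their largest norm. Pass to a subsequence on which that norm diverges and the normalized Gram matrix converges. The normalized squared step then converges to a nonzero polynomial in $\epsilon$. For all but finitely many $\epsilon$, the step is thus unbounded in $m$, and so are the penalty and the gap.

**Step 4: Part (c).** Let $\mathbf A\succeq0$ be the Hessian of $\mathcal L_1$ at its minimizer:

$$(\mathbf Av)_j=\big(\alpha I+\nabla^2\langle r^\star,\phi\rangle(u_j^\star)\big)v_j+\nabla\phi(u_j^\star)^\top\frac1m\sum_i\nabla\phi(u_i^\star)v_i .$$

Damped CurvTV takes the step $\epsilon v$ with $(\mathbf A+\lambda I)v=\alpha\xi$. Let $s=\arg\max Q_\lambda$, and let $v^0:=(A+\lambda I)^{-1}\zeta$, evaluated at each $(x_j,\xi_j)$. Stationarity in $s$ says that $s=\mathbb E[Jv^0]$, and by definition $(A+\lambda I)v^0+J^\top s=\alpha\xi$.

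All these quantities are polynomially bounded in $(x_j,\xi_j)$. Truncation and Lemma C.1 therefore give $\|(\mathbf A+\lambda I)v^0-\alpha\xi\|\to0$. Since $\mathbf A+\lambda I\succeq\lambda I$, it follows that $\|v-v^0\|\to0$. By Eq. (4), we may compute the limiting objective with the neurons $T(x_j)+\epsilon v_j^0$.

For these neurons, the squared term in Eq. (8) has limit $O(\epsilon^4)$, because $s=\mathbb E[Jv^0]$. By dominated convergence,

$$\mathbb ER_\epsilon(v^0)\to\mathbb E\big[\tfrac12v^{0\top}Av^0-\zeta^\top v^0\big]\le-\tfrac12\mathbb E\big[\zeta^\top(A+\lambda I)^{-1}\zeta\big].$$

So $\lim_\epsilon\epsilon^{-2}\lim_m\mathrm{Gap}$ exists and is at most $\frac12(\max Q_\lambda-\max Q)$. It is at least $\Gamma/2$ by (a). Letting $\lambda\to0$ proves (c).

**Step 5: The structure of $\Gamma$.** The minimum $M(r,x')$ is at most the neuron objective in Step 2, for every $v$. Choose $v$ attaining $\rho_{\epsilon,\lambda}$, take expectations, and let $\epsilon\to0$. This gives $Q\le Q_\lambda$. Hence $Q\le Q_0$ and $\Gamma\ge0$.

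Integrating by parts in $\int Mp_2$ and using Eq. (1), we obtain

$$Q_0(0)-Q(0)=\int p\;b^\top d\Sigma\,b+\kappa^2\operatorname{tr}S .$$

The noise is centered and independent of $x$, so $\kappa$ enters $Q$ and $Q_0$ only through terms independent of $s$. For $\kappa=0$, both are quadratic forms in $(s,b)$, so their maxima over $s$ are quadratic forms in $b$. Thus $\Gamma=\Gamma_0(b)+\kappa^2\operatorname{tr}S$ with $\Gamma_0$ positive semidefinite.

The condition $\dot F(r_0)=0$ imposes at most $n$ linear constraints on $b$. Under it, $\max Q=Q(0)$, and so $\Gamma_0(b)\ge\int p\,b^\top d\Sigma\,b$. Take bump fields in direction $\nu$, supported in $k$ disjoint subcylinders from Lemma C.3 and covering their jump points in part. The last integral is positive definite on their span. Hence $\Gamma_0$ has rank at least $k-n$ for every $k$. □

## D FURTHER DETAILS ON SECTION 5

### D.1 Smoothness of the Mean Response

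Although $T_r$ jumps, its average is smooth near almost every $r$. We prove this with standard tools from o-minimal geometry (van den Dries, 1998). *Definable* means definable in the real exponential field, which is o-minimal by Wilkie's theorem. Both $\phi$ and $p$ are definable, and $T_r(x)$ can be chosen definably.

We use the uniform Yomdin–Gromov parametrization theorem in the form proved by Kocel-Cynk et al. (2019):

> Let $(Y_r)$ be a definable family of uniformly bounded closed subsets of $\mathbb R^k$, each of pure dimension $k$. The parameter set splits into finitely many definable cells. Over each cell there are finitely many definable maps $\chi_i(r,t)$, $t\in[0,1]^k$, that are jointly $C^3$ and have uniformly bounded $t$-derivatives up to order three. For each $r$, their images cover $Y_r$, and their restrictions to $(0,1)^k$ are diffeomorphisms with disjoint images.

**Lemma D.1.** *Almost every $r$ has a neighborhood on which $F_0$ has a Lipschitz derivative.*

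*Proof.* We first prove a claim, by the argument of Binyamini & Novikov (2020, §3.4).

*Claim.* Let $U(r,t)$ be definable and $C^1$ on the product of an open ball and $(0,1)^k$, with $U$ and $\nabla_tU$ bounded. Then near almost every $r$, the gradient $\nabla_rU$ is bounded uniformly in $t$.

The set of $r$ with $\sup_t|\partial_{r_i}U|=\infty$ is definable. If it is not null, it contains a segment in direction $e_i$. On this segment, choose $t_\Lambda(r)$ definably in $(\Lambda,r)$ with $|\partial_{r_i}U(r,t_\Lambda(r))|>\Lambda$.

The coordinates of $t_\Lambda(r)$ and the function $U(r,t_\Lambda(r))$ are bounded. They are piecewise $C^1$ and monotone, with a number of pieces independent of $\Lambda$. Their derivatives therefore have uniformly bounded $L^1$ norms. By the chain rule, so does $\partial_{r_i}U(r,t_\Lambda(r))$, which is impossible for large $\Lambda$. So the supremum is finite almost everywhere. Being definable, it is continuous near almost every point. This proves the claim.

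Now restrict $r$ to a ball, and substitute $x_i=t_i/(1-t_i^2)$ in the integral defining $F_0$. Gaussian decay makes the new integrand bounded on $(-1,1)^q$. Each coordinate of $F_0$ is thus a difference of volumes of two bounded definable families. Replacing each set by the closure of its interior does not change its volume.

By the parametrization theorem, on each open cell such a volume is a finite sum of integrals $\int U(r,t)\,dt$ with $U=\pm\det\nabla_t\chi_i$. Here $U$ is jointly $C^2$, with bounded $t$-derivatives up to order two. Apply the claim to $U$ and $\nabla_tU$. Near almost every $r$, this bounds $\nabla_rU$ and $\nabla_t\nabla_rU$. A further application, to $\nabla_rU$, bounds $\nabla_r^2U$. Differentiation under the integral completes the proof. □

### D.2 Proof of Theorem 5.1

Every neuron of $\theta_{\rm res}$ has zero excess at $\hat r$. Eqs. (5) and (6) therefore give the certificate

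$$\mathrm{Gap}(\theta_{\rm res})\le\tfrac12|\hat F_{\rm tgt}(\hat r)-y-\hat r|^2 .$$

By Lemmas C.2 and D.1, for almost every $y$ we have

$$F_\epsilon(r_0+s)=F_0(r_0)-Ks+\epsilon\dot F(r_0)+O(|s|^2+\epsilon^2),\qquad K\succeq0 . \tag{10}$$

The maps $\hat F_{\rm src}$ and $\hat F_{\rm tgt}$ are supergradients of concave functions that converge pointwise, almost surely, to differentiable limits. Hence they converge to $F_0$ and $F_\epsilon$ along every convergent sequence of arguments (Rockafellar, 1970, Thm. 24.5).

By Lemma C.1, $r^\star\to r_0$. So $\hat K$ converges to $K+O(\epsilon)$, and $I+\hat K$ is eventually invertible when $\epsilon$ is small. It follows that

$$\hat r\to r_0+s,\qquad s=\epsilon(I+K)^{-1}\dot F(r_0)+O(\epsilon^2).$$

By Eq. (10), the vector in the certificate converges to

$$F_\epsilon(r_0+s)-y-r_0-s=-(I+K)s+\epsilon\dot F(r_0)+O(\epsilon^2)=O(\epsilon^2).$$

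Squaring gives $\limsup_m\mathrm{Gap}(\theta_{\rm res})=O(\epsilon^4)$. □
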